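\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\newcounter{Statement}
\newtheorem{definition}[Statement]{Definition}
\newtheorem{proposition}[Statement]{Proposition}
\newtheorem{remark}[Statement]{Remark}

\title{\LARGE \bf
A Short Proof that Flatness Does Not Imply (x,u)-Flatness
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A flat output of a nonlinear control system is allowed to involve time derivatives of the input. Gst\"ottner, Kolar and Sch\"oberl showed that these derivatives cannot always be avoided. They exhibited a system with three states and two inputs which is flat at generic points, but has no smooth local flat output depending on the state and the input alone. We give a short proof of this result for the same system. The system equations and the supposed flat output are differentiated with respect to three consecutive time derivatives of one component of that output, which forces the differentials of its two components to be linearly dependent. The argument rests on the chain rule and linear algebra. It needs no linearization by prolongations, no test for static feedback linearizability and no upper bound on the order of the flat parameterization.
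\end{abstract}

\section{INTRODUCTION}

Differential flatness, a notion due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}, underlies many methods for trajectory planning and tracking. A control system
\begin{align}\label{eq:sys}
	\dot{x}=f(x,u)
\end{align}
has this property if its state and its input can locally be recovered from finitely many time derivatives of some output
\begin{align}\label{eq:y}
	y=\varphi(x,u,\dot{u},\ldots,u^{(q)})
\end{align}
with as many components as $u$. One then calls $y$ a flat output, and an $(x,u)$-flat output if $q=0$. Anyone searching for a flat output would like to know how large $q$ has to be taken, a question discussed in \cite{MMR03}.

Gst\"ottner, Kolar and Sch\"oberl \cite{GKS22} proved that $q=0$ is not always enough. Their example is
\begin{align}\label{eq:example}
	\begin{aligned}
		\dot{x}_1&=u_1\\
		\dot{x}_2&=u_2\\
		\dot{x}_3&=x_1+\tfrac{u_2^2}{2u_1}\,,\qquad u_1\neq 0\,.
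	\end{aligned}
\end{align}
With $p=u_2/u_1$, the flat output which they found reads
\begin{align}\label{eq:flat_output}
	\begin{aligned}
		y_1&=p\\
		y_2&=2(x_2-px_1)+\dot{p}\,(2x_3-2px_2+p^2x_1)\,.
	\end{aligned}
\end{align}
It has $q=1$ and is valid wherever $\ddot{p}+\dot{p}^3\neq 0$. They exclude $q=0$ in two stages. First, building on \cite{GKS20}, they show that an $(x,u)$-flat system with $n$ states and two inputs becomes static feedback linearizable once a transformed input is prolonged $n$ times (see \cite{HGS26} for recent work on more inputs). Second, they bring the unknown input transformation into one of two normal forms, and rule out each of the resulting six-state systems by the involutivity test of \cite{JR80,HS81}.

The proof below dispenses with both stages and works directly with the highest derivatives in the flat parameterization. This technique is classical. It goes back to Hilbert \cite{Hilbert12}, and Rouchon \cite{Rouchon94} used it to derive the ruled manifold criterion, which is also due to Sluis \cite{Sluis93}. Closest in method is the work of Avanessoff and Pomet \cite{AP07}. They apply the technique to parameterizations of ruled systems with three states and two inputs, and recover Pomet's results \cite{Pomet97} on the $(x,u)$-flatness of two-input control-affine systems with four states. What we add is the observation that for \eqref{eq:example}, a single differentiation beyond the ruled manifold criterion produces an identity containing $\dot{p}$ which no $(x,u)$-flat output can satisfy. No result of the cited papers is assumed.

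\section{PRELIMINARIES}

We consider systems \eqref{eq:sys} with $n$ states and two inputs, and regard $x,u,\dot{u},\ddot{u},\ldots$ as independent coordinates. Functions are smooth and involve finitely many of these coordinates, and time derivatives are taken along \eqref{eq:sys}. To \emph{shrink} an open set means to replace it by a nonempty open subset.

\begin{definition}\label{def:flat}
	A pair $y=(y_1,y_2)$ of functions \eqref{eq:y} is a flat output on a nonempty open set if, for some $r$ and some smooth maps $F_x$, $F_u$, the identities
	\begin{align}\label{eq:param}
		x=F_x(y,\ldots,y^{(r-1)})\,,\quad u=F_u(y,\ldots,y^{(r)})
	\end{align}
	hold on that set.
\end{definition}

As in \cite{GKS22}, we use the standard fact that the time derivatives of a flat output are independent. More precisely, after shrinking, the components of $\dd y,\ldots,\dd y^{(r+1)}$ are linearly independent at every point (the appendix recalls why). Hence $y,\ldots,y^{(r+1)}$ range over an open set, and identities between functions of these variables may be differentiated with respect to each of them. We write
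\begin{align*}
	D_i=\partial/\partial y_1^{(i)}\,,
\end{align*}
and apply $D_i$ to functions of $(x,u)$ by substituting \eqref{eq:param}.

\begin{proposition}\label{prop:chain}
	Let $y$ be a flat output of a two-input system \eqref{eq:sys} with $n\geq 3$. After shrinking, and possibly exchanging $y_1$ and $y_2$, there is a $k\geq 1$ such that $x$ is a function of $y,\ldots,y^{(k)}$, the vector $D_kx$ vanishes nowhere, and
	\begin{align}
		D_kx&=D_{k+1}f\,,\label{eq:chain1}\\
		D_{k-1}x&=D_kf-\ddt D_kx\,.\label{eq:chain2}
	\end{align}
\end{proposition}
\textit{Proof.} Let $k$ be the highest order of a derivative of $y$ on which $F_x$ actually depends. Number the components so that $D_kx\not\equiv 0$, and shrink so that $D_kx\neq 0$. We have $k\geq 1$, because $n\geq 3$ independent coordinates cannot be functions of $y_1,y_2$ alone. The chain rule gives $D_i\dot{x}=\ddt D_ix+D_{i-1}x$ for $i\geq 1$. Insert $\dot{x}=f$, and take $i=k+1$ and $i=k$.\hfill$\square$

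\section{EXAMPLE}

We now turn to the system \eqref{eq:example}, whose flatness is verified in the appendix. As coordinates for the input we use $v=u_1\neq 0$ and $p=u_2/u_1$. The vector $g(p)$ and its derivatives,
\begin{align*}
	g=\begin{pmatrix}1\\p\\p^2/2\end{pmatrix},\quad
	g'=\begin{pmatrix}0\\1\\p\end{pmatrix},\quad
	g''=\begin{pmatrix}0\\0\\1\end{pmatrix},
\end{align*}
form a basis of $\mathbb{R}^3$ for every $p$, and the right-hand side of \eqref{eq:example} is
\begin{align*}
	f=v\,g+x_1\,g''\,.
\end{align*}

\begin{proposition}\label{prop:main}
	There is no nonempty open set on which the system \eqref{eq:example} has a smooth $(x,u)$-flat output.
\end{proposition}
\textit{Proof.} Suppose that $y=\varphi(x,v,p)$ is a flat output, and choose $k\geq 1$ as in Proposition \ref{prop:chain}.

\medskip
\textit{\textbf{Step 1.}} We first differentiate the system equations. By \eqref{eq:chain1},
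\begin{align*}
	D_kx=(D_{k+1}v)\,g+v\,(D_{k+1}p)\,g'\,.
\end{align*}
Apply $D_{k+1}$ once more. The left-hand side gives zero, and the coefficient of $g''$ on the right is $v\,(D_{k+1}p)^2$. Therefore
\begin{align}\label{eq:top}
	D_{k+1}p=0\,,\qquad D_kx=a\,g\,,
\end{align}
where $a=D_{k+1}v$. In particular, $a\neq 0$ and $D_kx_1=a$. With $\lambda=(D_kp)/a$, equation \eqref{eq:chain2} becomes
\begin{align}\label{eq:next}
	\begin{aligned}
		D_{k-1}x&=D_k(v\,g+x_1\,g'')-\ddt(a\,g)\\
		&=(D_kv-\dot{a})\,g+a\,(v\lambda-\dot{p})\,g'+a\,g''\,.
	\end{aligned}
\end{align}

\textit{\textbf{Step 2.}} Next, apply $D_{k+1}$ and $D_k$ to the identity $y=\varphi(x,v,p)$. Both annihilate $y$, since $k\geq 1$. Using $D_{k+1}x=0$ and \eqref{eq:top}, and dividing by $a$, we obtain in turn
\begin{align}\label{eq:phi}
	\partial_v\varphi=0\,,\qquad (\partial_x\varphi)\,g+\lambda\,\partial_p\varphi=0\,.
\end{align}
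If $\partial_p\varphi$ vanished identically, differentiating $(\partial_x\varphi)g=0$ with respect to $p$ would give $(\partial_x\varphi)g'=(\partial_x\varphi)g''=0$, and hence $\dd y=0$. So we may shrink until $\partial_p\varphi_j\neq 0$ for some fixed $j$. This has two consequences.
\begin{itemize}
	\item By the $j$-th row of \eqref{eq:phi}, $\lambda$ is a function of $(x,v,p)$ only.
	\item The five functions $x_1,x_2,x_3,y_j,\dot{y}_j$ are independent, since $\partial_py_j=\partial_{\dot{p}}\dot{y}_j\neq 0$ and $\partial_{\dot{p}}y_j=0$. They cannot all be functions of the four variables $y_1,y_2,\dot{y}_1,\dot{y}_2$, so $k\geq 2$.
\end{itemize}

\medskip
\textit{\textbf{Step 3.}} Since $k\geq 2$, the operator $D_{k-1}$ annihilates $y$ as well:
\begin{align}\label{eq:third}
	(\partial_x\varphi)\,D_{k-1}x+(\partial_p\varphi)\,D_{k-1}p=0\,.
\end{align}
Introduce the row vectors $c=(-\partial_p\varphi_2,\,\partial_p\varphi_1)\neq 0$ and $\omega=c\,\partial_x\varphi$. Then $c\,\partial_p\varphi=0$, so \eqref{eq:phi} yields $\omega g=0$. Multiplying \eqref{eq:third} from the left by $c/a$ and inserting \eqref{eq:next}, we get
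\begin{align}\label{eq:key}
	(v\lambda-\dot{p})\,\omega g'+\omega g''=0\,.
\end{align}
Read this as an identity in the coordinates $x,v,p,\dot{v},\dot{p},\ldots$ Apart from $\dot{p}$ itself, every quantity in it depends on $(x,v,p)$ only. Consequently $\omega g'=0$, and then $\omega g''=0$. Thus $\omega$ annihilates a basis and is zero. It follows that
\begin{align*}
	c\,\dd y=\omega\,\dd x+c\,\partial_v\varphi\,\dd v+c\,\partial_p\varphi\,\dd p=0\,,
\end{align*}
which contradicts the independence of $\dd y_1$ and $\dd y_2$.\hfill$\square$

\begin{remark}
	The derivation of \eqref{eq:top} is the ruled manifold argument \cite{Rouchon94,Sluis93} specialized to \eqref{eq:example}, with $g$ as the direction of the rulings. The drift term $x_1$ matters only in the next derivative, where it produces the summand $a\,g''$ of \eqref{eq:next}. Without it, \eqref{eq:key} would place no restriction on $\omega g''$, and no contradiction would arise.
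\end{remark}

\section{CONCLUSIONS}

Three consecutive partial derivatives of the flat parameterization suffice to show that the generically flat system \eqref{eq:example} has no $(x,u)$-flat output, even locally. This recovers the main result of \cite{GKS22}, with one computation covering all orders $k$. The conjecture made there, that for every $q$ some flat system has no flat output of the form \eqref{eq:y}, is not addressed by the present argument.

\section*{APPENDIX}

\subsection{Flatness of \eqref{eq:example}}

Put $w=x_2-px_1$ and $z=x_3-px_2+\tfrac{1}{2}p^2x_1$. Along \eqref{eq:example},
\begin{align*}
	\dot{w}=-\dot{p}\,x_1\,,\qquad \dot{z}=x_1-\dot{p}\,w\,.
\end{align*}
The output \eqref{eq:flat_output} is $y_1=p$, $y_2=2(w+\dot{p}z)$, and so $\dot{y}_2=2(\ddot{p}z-\dot{p}^2w)$. On the open and dense set where $\ddot{p}+\dot{p}^3\neq 0$, these equations can be solved for $z$ and $w$:
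\begin{align*}
	z=\frac{\dot{y}_2+\dot{y}_1^2\,y_2}{2(\ddot{y}_1+\dot{y}_1^3)}\,,\qquad w=\tfrac{1}{2}y_2-\dot{y}_1z\,.
\end{align*}
The formulas
\begin{align*}
	x_1&=\dot{z}+\dot{y}_1w\,,&u_1&=\dot{x}_1\,,\\
	x_2&=w+y_1x_1\,,&u_2&=\dot{x}_2\,,\\
	x_3&=z+y_1x_2-\tfrac{1}{2}y_1^2x_1
\end{align*}
then successively express the state and the input through $y$ and its time derivatives. Hence \eqref{eq:flat_output} is a flat output on this set.

\subsection{Independence of the Derivatives of a Flat Output}

For completeness, we include the usual dimension count behind the fact stated after Definition \ref{def:flat}. Suppose that some finite initial part of the list $\dd y_1,\dd y_2,\dd\dot{y}_1,\dd\dot{y}_2,\ldots$ is linearly dependent at every point. Take the longest initial part which is independent at some point. Near that point, the next entry $\dd y_j^{(s)}$ is a linear combination of its predecessors with smooth coefficients. By time differentiation, the same holds for every $\dd y_j^{(i)}$ with $i\geq s$. The span of $\dd y,\ldots,\dd y^{(N)}$ therefore has dimension at most $N+1+s$. By \eqref{eq:param}, however, it contains the $2(N-r+1)$ independent components of $\dd u,\ldots,\dd u^{(N-r)}$. This is impossible for large $N$. Thus every finite initial part is independent at some point, and hence on a nonempty open set.

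\end{document}
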